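\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\tv}[1]{\lVert #1\rVert_{TV}}
\newcommand{\lone}[1]{\lVert #1\rVert_{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Total variation stability of filters for autoregressions with discrete
innovations:\\ an information threshold for typical coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the autoregression $X_n=\rho X_{n-1}+\Lambda_n$, $0<\rho<1$, on a
compact interval, with i.i.d.\ innovations in a finite set. It is observed
through a positive likelihood whose logarithm is Lipschitz in the state, with a
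Lipschitz constant that has all exponential moments. We ask whether the filter
forgets its initial density in total variation, in mean over the observations.
Let $h$ be the entropy rate of the innovations given the observations. If
$h<\log(1/\rho)$, it does not, and the stationary filter is singular. If
$h>\log(1/\rho)$, and $\rho$ lies outside a set of Hausdorff dimension zero that
does not depend on the likelihood, it does, and the stationary filter has a
density. For symmetric binary innovations, a non-exceptional $\rho>1/2$ and
Gaussian observation noise, this gives a critical noise level: the filter is
stable above it and unstable below it. The same threshold governs the
time-uniform estimation of the filtering density by a smoothed particle filter.
The case $h=\log(1/\rho)$ is left open.
\end{abstract}

\section{Introduction}

A filter is stable if it forgets the law from which it was started. This
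property is what prevents the errors of particle algorithms from accumulating
\citep{DG}, and it is usually derived from mixing conditions on the signal.
\citet{CDR} observed that some non-mixing signals can be handled by taking their
innovations as the hidden chain, at the price of potentials that depend on the
whole path. Their example (Section 8.3 of the arXiv version) is the
autoregression
\begin{equation}\label{eq:ar}
X_n=\rho X_{n-1}+\Lambda_n
\end{equation}
with bounded i.i.d.\ innovations. Their general theorem covers all bounded
functions of the last few innovations, but for $X_n$ itself they use Lipschitz
test functions only.

It is natural to ask whether this restriction reflects a property of the filter.
The delicate case is that of innovations with finitely many values. A filter
started from a point is then atomic at all times, so the question concerns
initial laws with a density: does the filtering \emph{density} forget the
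initial density?

In this paper, we show that the answer depends on how informative the
observations are, and that too much information destroys stability. Let $h$ be
the entropy rate of the innovations given the observations, and let
$\chi=\log(1/\rho)$. After $n$ steps, the filter consists of about $e^{nh}$
reweighted copies of the initial density, each of width $e^{-n\chi}$. We work
with positive log-Lipschitz likelihoods (Hypothesis \ref{hyp:g}) and with
observations drawn from the model. If $h<\chi$, we prove that the filter is
unstable in total variation and that its stationary version is singular. If
$h>\chi$, and $\rho$ avoids a set of Hausdorff dimension zero, we prove that the
copies overlap evenly, so that the filter is stable and its stationary version
has a density. Lipschitz test functions do not see this transition: for them,
forgetting is exponential on both sides.

Two lines of earlier work are relevant. The first asks whether a filter inherits
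the ergodicity of its signal. This amounts to an exchange of intersection and
supremum of $\sigma$-fields, which was taken for granted by \citet{Kunita}; see
\citet{BCL}. With nondegenerate observations, the exchange is valid if the signal
converges in total variation from almost every starting point \citep{vH09}, and
\citet{TvH} prove stability in a weak topology under weaker conditions. A trivial
tail $\sigma$-field is not enough, as \citet{vH12} showed with a random walk in
random scenery. \citet{RvH} exhibit a phase transition in an infinite-dimensional
model. Neither of these two works locates a transition point. Here the signal is
scalar and linear and, for non-exceptional $\rho$, the transition point is
identified.

The second line concerns Bernoulli convolutions, which are the stationary laws of
\eqref{eq:ar} for symmetric binary innovations. They have a density for almost
every $\rho>1/2$ \citep{Sol}, and indeed outside a set of dimension zero
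(\citealp{Sh14}, building on \citealp{Hoch}). \citet{SSS} treat random
convolutions, \citet{JR} obtain the dimension for ergodic digits, and
\citet{BSSS} obtain densities for parameter-dependent Gibbs measures, for almost
every parameter, under a transversality condition. Given the observations, our
digits are dependent, and their law is random and varies with $\rho$. We need no
transversality, and one exceptional set serves for all likelihoods.

Our proofs replace the fixed truncation of \citet{CDR} by an exact truncation at
a random depth, in the manner of \citet{CFF}. Revealing a little more than the
observations then turns the filter into a convolution of independent blocks. The
main step is to dominate the mean square Fourier transform of this convolution by
the Fourier transform of one deterministic self-similar measure, to which the
theorem of \citet{Sh19} applies. The idea of setting aside every $k$-th factor to
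gain Fourier decay is taken from \citet{Sh14}, and that of comparing with a
self-similar measure built on typical blocks from \citet{JR}.

Section \ref{sec:model} sets up the model. Section \ref{sec:trunc} introduces the
random truncation, and Section \ref{sec:blocks} uses it to decouple blocks of
innovations. Sections \ref{sec:reg} and \ref{sec:sing} treat the cases $h>\chi$
and $h<\chi$. Section \ref{sec:main} gives the main theorem. Section
\ref{sec:appl} applies it to Gaussian observations, to the logistic example of
\citet{CDR}, and to particle approximations.

\section{Model and notations}\label{sec:model}

Let $E\subset\R$ be a finite set with at least two elements, and let the
$\Lambda_n$ be i.i.d.\ with a law $w$ that charges every point of $E$. Fix
$\rho\in(0,1)$ and a compact interval $J$, of length $|J|$, such that
$\rho J+E\subset J$. The signal follows \eqref{eq:ar}, with $X_0\in J$
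independent of the innovations. Given the signal, the observations $Y_n$ are
independent, with densities $g(X_n,\cdot)$ with respect to a $\sigma$-finite
measure $dy$ on a standard Borel space. The following assumption is in force
throughout.

\begin{hypothesis}\label{hyp:g}
The function $g$ is positive, and there is a measurable function $L\geq0$ such
that, for all $x,x'\in J$ and $a>0$,
\[
|\log g(x,y)-\log g(x',y)|\leq L(y)|x-x'|,\qquad
\sup_{x\in J}\int e^{aL(y)}g(x,y)\,dy<\infty .
\]
\end{hypothesis}

We write $v_{1:n}=(v_1,\dots,v_n)$ and $W(y|x,\lambda)=\prod_{t=1}^ng(x_t,y_t)$,
where $(x_t)$ is the path started from $x$ with innovations
$\lambda=\lambda_{1:n}$. The filter with initial law $\mu$ on $J$ is given by the
Feynman-Kac formula
\[
\pi_n^\mu(f)\ \propto\ \int\mu(dx)\sum_{\lambda\in E^n}
w(\lambda_1)\cdots w(\lambda_n)\,W(Y_{1:n}|x,\lambda)\,f(x_n).
\]
The law of the model with $X_0\sim\mu$ is $\Pb^\mu$, and a superscript $x$ stands
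for $\delta_x$. The stationary law of the signal is $\nu_\rho$, and $\Pb$ denotes
the stationary model indexed by $\mathbb Z$. The \emph{stationary filter} is
$\Pi_n=\Pb(X_n\in\cdot\mid Y_t,\,t\leq n)$. With $H$ the Shannon entropy under
$\Pb$, we set
\[
h=\lim_{n}\frac1nH(\Lambda_{1:n}\mid Y_{1:n}),\qquad \chi=\log(1/\rho).
\]
By subadditivity, the limit exists and is the infimum. The difference
$H(\Lambda_1)-h$ is the information rate of the observations.

For a signed measure, $\lone{\cdot}$ is the total mass of its absolute value, and
$\tv{\cdot}=\frac12\lone{\cdot}$. The Fourier transform is
$\hat\mu(\xi)=\int e^{i\xi x}\mu(dx)$. The letters $c,C$ denote positive
constants, which may change from line to line and never depend on $n$.

We record two consequences of Hypothesis \ref{hyp:g}. By convexity, the variables
$\mathcal L_k=|J|\sum_{t\geq k}\rho^{t-k}L(Y_t)$ have exponential moments of
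every order, bounded uniformly in $k$ and in the initial law. Since
$W(Y_{1:n}|x,\lambda)\leq e^{\mathcal L_1}W(Y_{1:n}|x',\lambda)$, the
Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:contig}
\E^\mu Z\leq C(\E^\nu Z)^{1/2}
\end{equation}
for all $\mu,\nu$ and every $[0,1]$-valued function $Z$ of
$(\Lambda_{1:n},Y_{1:n})$. Next, let $\bar L=1+\sup_x\int L(y)g(x,y)dy$. Then
$\tv{g(x,\cdot)-g(x',\cdot)}\leq\bar L|x-x'|$, and summing over $t$ gives
\begin{equation}\label{eq:lip}
\tv{W(\cdot|x,\lambda)-W(\cdot|x',\lambda)}\leq C|x-x'| .
\end{equation}

The second assumption concerns only $\rho$ and $E$. It is used only when
$h>\chi$.

\begin{hypothesis}\label{hyp:rho}
There is $c>0$ such that:
\begin{enumerate}
\item[(a)] $|P(\rho)|\geq c^n$ for all $n\geq1$ and every nonzero polynomial $P$
of degree less than $n$ with coefficients in $\mathcal D=(E-E)-(E-E)$;
\item[(b)] $\sum_{i\geq0}\sin^2(\rho^i\xi)\geq c\log|\xi|$ for all large enough
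$|\xi|$.
\end{enumerate}
\end{hypothesis}

\begin{lem}\label{lem:exc}
For a given $E$, the set of $\rho\in(0,1)$ for which Hypothesis \ref{hyp:rho}
fails has Hausdorff dimension zero.
\end{lem}

\begin{proof}
Both parts are known. For (b), we use the Erd\H{o}s-Kahane estimate
\citep[Proposition 2.2]{Sh14}. It states that, for $\rho$ outside a set of
dimension zero, there is $\ell$ such that, for all large $n$ and all
$t\in[1,1/\rho]$, at least $n/\ell$ of the numbers $t\rho^{-i}$, $0\leq i<n$, are
at distance at least $1/\ell$ from $\mathbb Z$. It suffices to write
$|\xi|=\pi t\rho^{-n}$.

For (a), which goes back to \citet{Hoch}, fix $0<r_0<r_1<r_2<1$, and write
$P=z^jQ$ with $Q(0)\neq0$. By Jensen's formula, $Q$ has at most $s$ zeros $z_i$
in $|z|\leq r_2$, with $s$ independent of $P$. Harnack's inequality, applied to
the logarithm of $|Q/\prod(z-z_i)|$, gives
$|P(\rho)|\geq c\,r_0^n\prod|\rho-z_i|$ on $[r_0,r_1]$. For $\epsilon<r_0$, the
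part of $[r_0,r_1]$ where $|P|<\epsilon^n$ is therefore covered by $s$ intervals
of length $C(\epsilon/r_0)^{n/s}$. There are at most $|\mathcal D|^n$
polynomials. Hence the points covered for infinitely many $n$ form a set of
dimension at most $s\log|\mathcal D|/\log(r_0/\epsilon)$. Every other point
satisfies (a), and we let $\epsilon\to0$.
\end{proof}

We shall also use the following case of \citet[Theorem 1.11 and Lemma 1.7]{Sh19}.

\begin{thm}[Shmerkin]\label{thm:sh}
Let $\varrho\in(0,1)$, and let $Z_0,Z_1,\dots$ be i.i.d.\ with a finitely
supported law whose atoms have mass at most $\varrho$. Assume that, for some
$c>0$ and all $n$, the sums $\sum_{i<n}\varrho^iz_i$ associated with distinct
words in the support are at least $c^n$ apart. Then, for every $\alpha>0$, there
is $C$ such that the law of $\sum_{i\geq0}\varrho^iZ_i$ gives mass at most
$Cr^{1-\alpha}$ to every interval of length $r\leq1$.
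\end{thm}

\section{Random truncation of the potentials}\label{sec:trunc}

For $k\geq0$, define the truncated potential
\[
g_k(\lambda_{t-k+1:t},y)=\inf\Big\{g(x,y):\ x\in\rho^kJ+
\sum_{i<k}\rho^i\lambda_{t-i}\Big\}.
\]
These intervals decrease with $k$, and they contain $x_t$ when $k\leq t$. Thus
$g_k$ increases with $k$, and
\begin{equation}\label{eq:gk}
e^{-|J|\rho^kL(y)}g(x_t,y)\leq g_k(\lambda_{t-k+1:t},y)\leq g(x_t,y),
\qquad k\leq t.
\end{equation}
Let $K_t$ be i.i.d.\ nonnegative integers with
\[
\Pb(K_t\leq k)=a_k:=\exp(-2\bar L|J|\rho^k),
\]
and let $U_t$ be i.i.d.\ uniform variables. These two sequences are independent
of each other and of the signal. We call the set of integers in $(t-K_t,t]$ the
\emph{window} of $t$.

\begin{lem}\label{lem:rep}
There is a measurable map $G$ such that, for every initial law, the observations
can be realised as
\[
Y_t=G(K_t,\Lambda_{t-K_t+1:t},U_t)\quad\text{if }K_t\leq t,
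\]
and as a function of $(X_0,\Lambda_{1:t},U_t)$ if $K_t>t$.
\end{lem}

\begin{proof}
By \eqref{eq:gk} and Jensen's inequality, $g_k$ has mass at least $a_k$ in $y$.
Put $s_{-1}=0$ and $a_{-1}=0$, and let $s_k$ be the convex combination of
$s_{k-1}$ and $g_k$ that has mass $a_k$. By induction,
$s_{k-1}\leq s_k\leq g_k$, and $s_k$ depends on the last $k$ innovations only.
Use $U_t$ to draw $Y_t$ from $(s_k-s_{k-1})/(a_k-a_{k-1})$ if $K_t=k\leq t$, and
from $(g(X_t,\cdot)-s_t)/(1-a_t)$ if $K_t>t$.
\end{proof}

Given a horizon $n$, a time $s\in[1,n]$ is \emph{free} if it belongs to no
window, that is, if $K_t\leq t-s$ for all $t\in[s,n]$.

\begin{lem}\label{lem:free}
For every $\epsilon>0$ there are $c,C$ with the following property. Any fixed set
of at least $\epsilon n$ times in $[1,n]$ contains at least $cn$ free times, with
probability at least $1-Ce^{-cn}$.
\end{lem}

\begin{proof}
Fix $\alpha\in(0,\chi)$, and take $p\geq1$ so large that
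$\log\E\exp(\alpha K_1\ind_{K_1>p})\leq\alpha\epsilon/4$. Except with probability
$e^{-\alpha\epsilon n/4}$, the windows longer than $p$ cover at most
$\epsilon n/2$ times. Condition on these windows. Among the times of the given
set that they do not cover, choose at least $\epsilon n/(2p)$ that are at least
$p$ apart. Such a time $s$ is free if $K_t=0$ for all $t\in[s,s+p)$, $t\leq n$.
None of these $t$ has a long window, since it would cover $s$. These events are
therefore conditionally independent, with probabilities at least $a_0^p$, and we
conclude by Hoeffding's inequality.
\end{proof}

Let $\beta_n$ be the supremum of $|\pi_n^\mu(f)-\pi_n^\nu(f)|$ over all initial
laws $\mu,\nu$ and all $1$-Lipschitz $f$. It is a function of $Y_{1:n}$, bounded
by $|J|$. The next proof is an exchange argument in the style of \citet{vdB}.

\begin{lem}\label{lem:weak}
One has $\sup_\mu\E^\mu\beta_n\leq Ce^{-cn}$.
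\end{lem}

\begin{proof}
Fix $y_{1:n}$. In the Feynman-Kac formula, expand
$g(x_t,y_t)=\sum_{k=0}^{t+1}(g_k-g_{k-1})$, where for this purpose $g_{-1}=0$ and
$g_{t+1}=g(x_t,y_t)$. This defines a joint law for the path and the summation
indices. Take two independent samples $(X',K')$ and $(X'',K'')$, with initial
laws $\mu$ and $\nu$. Let $s$ be the first free time for the sequence
$K'_t\vee K''_t$, with $s=\infty$ if there is none.

On $\{s\leq n/2\}$, exchange the innovations and indices of the two samples at
all times $t\geq s$. This leaves $s$ unchanged. It also preserves the joint law,
because the factors with $t\geq s$ involve nothing prior to $s$. After the
exchange, the first endpoint is within $|J|\rho^{n/2}$ of $X''_n$. Hence
\[
|\pi_n^\mu(f)-\pi_n^\nu(f)|\leq|J|\{\rho^{n/2}+\mathrm{Prob}(s>n/2)\}.
\]
Given the two paths, the $K'_t\vee K''_t$ are independent. By \eqref{eq:gk},
their distribution functions are at least $\exp(-2|J|\rho^kL(y_t))$. The event
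$\{s>n/2\}$ is increasing in these variables, so we may replace them by
independent variables with exactly these distribution functions. The resulting
bound does not involve $\mu$, $\nu$ or $f$. Now average over the observations
given the true signal. The variables remain independent, and their distribution
functions are at least $a_k$ by Jensen's inequality. Lemma \ref{lem:free} applies.
\end{proof}

\section{Decoupling of blocks}\label{sec:blocks}

Fix integers $p\geq1$, $m>2p$ and $M\geq1$. Extend the triples
$(\Lambda_t,K_t,U_t)$ to $t\leq0$ by dummy copies, independent of everything
else. For $0\leq j<M$, \emph{block} $j$ consists of the times in
$(n-(j+1)m,\,n-jm]$. Let $B_j$ be its triples, relabelled by $1,\dots,m$. The
$B_j$ are i.i.d. The \emph{record} $O$ of a block consists of:
\begin{enumerate}
\item the triples for $t\leq p$, and the innovations for $t>m-p$;
\item the numbers $K_t\ind_{K_t>p}$ for $p<t\leq m$;
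\item the values $G(K_t,\Lambda_{t-K_t+1:t},U_t)$ for $p<t\leq m$ such that
$K_t\leq p$.
\end{enumerate}
Each block also carries a \emph{mark} $\tau\in\{0,1\}$, a fixed function of its
triples which is specified later. Block $j$ is \emph{good} if it lies in $[1,n]$,
if $\tau_j=0$, and if it meets no window longer than $p$ of a time $t\leq n$.

A window of length $K$ meets at most $2+K/m$ blocks. Hence the number of blocks
in $[1,n]$ that are not good is at most $\sum_{j<M}A_j$, where the $A_j$ are the
i.i.d.\ copies of
\begin{equation}\label{eq:A}
A=\tau+\sum_{t=1}^m(2+K_t/m)\ind_{K_t>p},\qquad
\E A\leq\Pb(\tau=1)+Cm\rho^p .
\end{equation}
The variable $A$ has a finite exponential moment.

\begin{lem}\label{lem:dec}
Let $\mathcal G$ be generated by $X_0$, all the records and marks, and all the
triples outside the good blocks. Then $Y_{1:n}$ is $\mathcal G$-measurable. Given
$\mathcal G$, the good blocks are independent, with laws
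$\Pb(B_j\in\cdot\mid O_j,\tau_j)$.
\end{lem}

\begin{proof}
Given $X_0$, the triples outside the $M$ blocks, and the records and marks, the
blocks are independent with the stated laws. The set of good blocks is then
known, and conditioning on the other blocks changes nothing.

If $t$ lies in a good block, beyond its first $p$ places, then $Y_t$ is part of
the record. Otherwise $(K_t,U_t)$ is known, and $Y_t$ is determined by $X_0$ and
the innovations in the window of $t$. If this window meets a good block, its
length is at most $p$. It can then meet that block only in its first $p$ or last
$p$ places, where the innovations are recorded.
\end{proof}

We now compare a record with the observations. Consider the block $[1,m]$, with
$X_0\sim\nu_\rho$, and put
\[
D=\big(\Lambda_{1:p},\ \Lambda_{m-p+1:m},\ (K_t\ind_{K_t>p})_{p<t\leq m}\big).
\]
The part $(K_t,U_t)_{t\leq p}$ of the record is independent of the innovations
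and of the rest of the record. That rest is a function of $(Y_{1:m},D)$.
Therefore
\begin{equation}\label{eq:Q}
\Pb(\Lambda_{1:m}=\lambda\mid O)=Q(\lambda\mid Y_{1:m},D)
\end{equation}
for some probability kernel $Q$. Below, $\Pb(\Lambda_{1:m}\mid O)$ denotes this
conditional probability evaluated at the realised word.

\begin{lem}\label{lem:list}
For every $h'<h$ there are $c,C$ with the following property. If
$\mathcal S\subset E^n$ is a function of $Y_{1:n}$ and
$|\mathcal S|\leq e^{nh'}$, then
$\Pb(\Lambda_{1:n}\in\mathcal S)\leq Ce^{-cn}$.
\end{lem}

\begin{proof}
Take $\tau=0$, $p=\lceil\sqrt m\,\rceil$ and $M=\lfloor n/m\rfloor$. Then
$H(D)=o(m)$ as $m\to\infty$. By \eqref{eq:Q},
\[
H(\Lambda_{1:m}\mid O)\geq H(\Lambda_{1:m}\mid Y_{1:m})-H(D)\geq mh-o(m).
\]
Let $Z$ be the minimum of $-\log\Pb(\Lambda_{1:m}\mid O)$ and $m\log|E|$. The
first quantity exceeds the second by more than $u$ with probability at most
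$e^{-u}$, so $\E Z\geq mh-o(m)$. By Lemma \ref{lem:dec},
\[
-\log\Pb(\Lambda_{1:n}\mid\mathcal G)\geq\sum_{j<M}(Z_j-A_j\,m\log|E|).
\]
The summands are i.i.d., with an exponential moment. By \eqref{eq:A}, their mean
is at least $mh-o(m)$. Fix $h''\in(h',h)$, and then $m$ such that this mean
exceeds $mh''$. Chernoff's bound gives
$\Pb(\Lambda_{1:n}\mid\mathcal G)\leq e^{-nh''}$, except with probability
$Ce^{-cn}$. As $\mathcal S$ is $\mathcal G$-measurable, the probability that this
inequality holds and that $\Lambda_{1:n}\in\mathcal S$ is at most
$e^{-n(h''-h')}$.
\end{proof}

\section{Regularity of the filter at low information rates}\label{sec:reg}

In this section, $h>\chi$ and Hypothesis \ref{hyp:rho} holds. Fix
$h'\in(\chi,h)$ and an integer $k$ such that $(k-1)h'>k\chi$. Let $2d_0$ be the
difference of two distinct points of $E$, so that
$|\hat w(u)|^2\leq1-c\sin^2(d_0u)$. Put
\[
\omega_m(\xi)=\frac1m\sum_{i<m}\sin^2(d_0\rho^i\xi).
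\]
If $|\xi|\leq\rho^{-T}$, the terms $\sin^2(d_0\rho^i\xi)$ with $i\geq T$ have a
bounded sum. So Hypothesis \ref{hyp:rho}(b) provides $\epsilon_0\in(0,1/4)$ such
that, for $T$ large,
\begin{equation}\label{eq:ek}
\omega_T(\xi)\geq4\epsilon_0\quad\text{on }
\mathcal B_T=\{\rho^{-T/2}\leq|\xi|\leq\rho^{-T}\}.
\end{equation}
Fix $\epsilon\in(0,\epsilon_0/4]$ such that $h'+2\epsilon\log|E|<h$. We use blocks
of length $m$, with
\[
p=\lfloor\epsilon m\rfloor,\qquad
\tau=\ind\{\Pb(\Lambda_{1:m}\mid O)>e^{-mh'}\}.
\]
Let $\theta$ be the conditional law of $S=\sum_{t=1}^m\rho^{m-t}\Lambda_t$ given
$(O,\tau)$, and define the positive, deterministic function
\[
\Phi(\xi)=e^{-mh'}+\E\big[(1-\tau)|\hat\theta(\xi)|^2\big].
\]

\begin{lem}\label{lem:Phi}
There is $c_1>0$, independent of $m$, such that for all large $m$:
\begin{enumerate}
\item[(a)] $\Pb(\tau=1)\leq e^{-c_1m}$;
\item[(b)] $\Phi=\hat\kappa$ for a positive measure $\kappa$ carried by the sums
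$\sum_{i<m}\rho^iz_i$ with $z_i\in E-E$, whose total mass lies in
$[1/2,1+e^{-mh'}]$ and whose atoms have mass at most $2e^{-mh'}$;
\item[(c)] $\Phi(\xi)\leq e^{-c_1m}$ whenever $\omega_m(\xi)\geq2\epsilon_0$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof, $c$ and $C$ do not depend on $m$.

(a) Except with probability $Cm\rho^p$, all the $K_t$ of the block are at most
$p$, and $D$ then takes one of $|E|^{2p}$ values. For each of these, at most
$e^{mh'}$ words have probability above $e^{-mh'}$ under the kernel in
\eqref{eq:Q}. So $\tau=1$ forces $\Lambda_{1:m}$ into a list determined by
$Y_{1:m}$, of size at most $|E|^{2p}e^{mh'}$. Lemma \ref{lem:list} applies, by the
choice of $\epsilon$.

(b) Take $\kappa=e^{-mh'}\delta_0+\E[(1-\tau)\,\theta*\check\theta]$, where
$\check\theta$ is the reflection of $\theta$. Its mass is
$e^{-mh'}+\Pb(\tau=0)$. By Hypothesis \ref{hyp:rho}(a), $S$ determines
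$\Lambda_{1:m}$. Thus, on $\{\tau=0\}$, the atoms of $\theta$, and hence those of
$\theta*\check\theta$, have mass at most $e^{-mh'}/\Pb(\tau=0\mid O)$. Taking
expectations gives the claim.

(c) At least $\epsilon_0m$ times $t$ satisfy
$\sin^2(d_0\rho^{m-t}\xi)\geq\epsilon_0$, and at least $\epsilon_0m/2$ of them lie
in $(p,m-p]$. By Lemma \ref{lem:free} with horizon $m$, at least $cm$ of the
latter are free, except with probability $Ce^{-cm}$. Condition on all the $K_t$
and $U_t$, and on the innovations at all other times. Then $O$ is known, and the
innovations at these free times are still i.i.d.\ with law $w$. Hence
$\E|\E(e^{i\xi S}\mid O)|\leq Ce^{-cm}$. We conclude by (a) and
\[
\E\big[(1-\tau)|\hat\theta(\xi)|^2\big]
\leq\E\big|\E\big((1-\tau)e^{i\xi S}\mid O\big)\big|
\leq\E|\E(e^{i\xi S}\mid O)|+\Pb(\tau=1).\qedhere
\]
\end{proof}

Fix an even Schwartz function $\phi$ such that $0\leq\hat\phi\leq1$, with
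$\hat\phi=1$ on $[-1/2,1/2]$ and $\hat\phi=0$ outside $[-1,1]$. Put
$\phi_R(x)=R\phi(Rx)$. The next lemma is the main estimate of the paper.

\begin{lem}\label{lem:LP}
There are an integer $b\geq1$ and a number $\eta\in(0,1)$ such that, with
$R_l=\rho^{-lb}$ and $\psi_l=\phi_{R_l}-\phi_{R_{l-1}}$,
\[
\E^\mu\lone{\pi_n^\mu*\psi_l}\leq Ce^{-cl}
\]
for all initial laws $\mu$, all $l\geq1$ and all $n\geq(1-\eta)lb$.
\end{lem}

\begin{proof}
Put $\gamma=2\epsilon_0c_1/k$ and $\eta=\min\{\gamma/(12h'),1/2\}$. Neither
depends on $m$. Now fix $m$ so large that Lemma \ref{lem:Phi} holds and
\begin{equation}\label{eq:m}
\E A<\eta,\qquad(1+e^{-mh'})^2\leq e^{\gamma m/4},\qquad
(4e^{-mh'})^{k-1}\leq\rho^{km}.
\end{equation}
Let $b=km$, $M=lk$ and $T=Mm=lb$. We may assume that $l$ is large.

\emph{Comparison with a deterministic product.} At most $\eta M+1$ blocks are not
contained in $[1,n]$. By Chernoff's bound, the event $\Omega$ that at most
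$3\eta M$ blocks are not good has probability at least $1-Ce^{-cl}$. Let $\Theta$
be the conditional law of $X_n$ given $\mathcal G$. Lemma \ref{lem:dec} gives
\[
|\hat\Theta(\xi)|^2=\prod_{j\text{ good}}|\hat\theta_j(\rho^{jm}\xi)|^2 .
\]
On $\Omega$, this is at most
\[
e^{3\eta h'T}\prod_{j<M}\Big\{e^{-mh'}+(1-\tau_j)
|\hat\theta_j(\rho^{jm}\xi)|^2\Big\},
\]
because each inserted factor is at least $e^{-mh'}$. The factors are now
independent, so
\begin{equation}\label{eq:s1}
\E^\mu\big[\ind_\Omega|\hat\Theta(\xi)|^2\big]
\leq e^{\gamma T/4}\prod_{j<M}\Phi(\rho^{jm}\xi).
\end{equation}

\emph{Decay along one residue class.} Let $\xi\in\mathcal B_T$. The number
$\omega_T(\xi)$ is the average of the $\omega_m(\rho^{jm}\xi)$ over $j<M$. By
\eqref{eq:ek}, at least $2\epsilon_0M$ indices $j$ satisfy
$\omega_m(\rho^{jm}\xi)\geq2\epsilon_0$. Some residue class modulo $k$ contains at
least $2\epsilon_0M/k$ of them. By Lemma \ref{lem:Phi}(c),
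\begin{equation}\label{eq:s2}
\prod_{j<M}\Phi(\rho^{jm}\xi)\leq e^{-\gamma T}(1+e^{-mh'})^M
\sum_{r=0}^{k-1}\Phi_r(\xi),
\end{equation}
where $\Phi_r(\xi)$ is the product of the $\Phi(\rho^{jm}\xi)$ over the indices
$j<M$ with $j\not\equiv r$ modulo $k$.

\emph{Integration of the other classes.} Let $Z_0,Z_1,\dots$ be independent
copies of $\sum_{j<k,\,j\neq r}\rho^{jm}S'_j$, where the $S'_j$ are independent
with law $\kappa/\kappa(\R)$. Then $\Phi_r$ is $\kappa(\R)^{l(k-1)}$ times the
characteristic function of $\Sigma=\sum_{i<l}\rho^{bi}Z_i$. The values of $Z_0$
are polynomials in $\rho$ of degree less than $b$, with coefficients in $E-E$.
Hypothesis \ref{hyp:rho}(a) therefore gives the separation required in Theorem
\ref{thm:sh}, with $\varrho=\rho^b$. It also shows that $Z_0$ determines the
$S'_j$, so that its atoms have mass at most $(4e^{-mh'})^{k-1}\leq\rho^b$. Since
$\Sigma$ is within $C\rho^T$ of the infinite series, the theorem gives
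\[
\mathrm{Prob}(|\Sigma|\leq\rho^T)\leq C\rho^Te^{\gamma T/4}.
\]
The function $v(x)=2(1-|x|)^+$ has $\hat v\geq0$ everywhere, and $\hat v\geq1$ on
$[-1,1]$. As $\Phi_r\geq0$, Fourier inversion yields
\begin{equation}\label{eq:s3}
\begin{split}
\int_{\mathcal B_T}\Phi_r(\xi)\,d\xi
&\leq\int\hat v(\rho^T\xi)\Phi_r(\xi)\,d\xi
=2\pi\rho^{-T}\kappa(\R)^{l(k-1)}\,\E v(\rho^{-T}\Sigma)\\
&\leq C(1+e^{-mh'})^Me^{\gamma T/4}.
\end{split}
\end{equation}

\emph{End of the proof.} Combining \eqref{eq:m}--\eqref{eq:s3}, we get
\[
\E^\mu\Big[\ind_\Omega\int_{\mathcal B_T}|\hat\Theta(\xi)|^2d\xi\Big]
\leq Ce^{-\gamma T/4}.
\]
The function $\hat\psi_l$ is bounded by one and supported in $\mathcal B_T$, and
$\Theta$ is carried by $J$. Use the Cauchy-Schwarz inequality and Plancherel's
identity on the $1$-neighbourhood of $J$, and the decay of $\phi$ outside it.
This gives
\[
\lone{\Theta*\psi_l}\leq C\Big(\int_{\mathcal B_T}|\hat\Theta|^2\Big)^{1/2}
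+\frac{C}{R_{l-1}} .
\]
Off $\Omega$, use instead $\lone{\Theta*\psi_l}\leq2\lone{\phi}$. Thus
$\E^\mu\lone{\Theta*\psi_l}\leq Ce^{-cl}$. Finally,
$\pi_n^\mu=\E^\mu(\Theta\mid Y_{1:n})$ by Lemma \ref{lem:dec}, and Jensen's
inequality concludes.
\end{proof}

At frequencies beyond the range of Lemma \ref{lem:LP}, we use the regularity of
the initial law.

\begin{lem}\label{lem:smooth}
Let $\mu$ have a density, and put
\[
\delta_l(\mu)=\sup_n\E^\mu\lone{\pi_n^\mu-\pi_n^\mu*\phi_{R_l}}.
\]
Then $\delta_l(\mu)\to0$ as $l\to\infty$. If the density has bounded variation,
then $\delta_l(\mu)\leq C_\mu e^{-cl}$.
\end{lem}

\begin{proof}
Given $(\Lambda_{1:n},Y_{1:n})$, the state $X_n$ is a translate of $\rho^nX_0$,
and $X_0$ has a density proportional to $\mu(x)W(Y_{1:n}|x,\Lambda_{1:n})$.
Extend $W$ to $x\in\R$ by projecting $x$ on $J$. By \eqref{eq:lip}, the mean
$L^1$ distance between this conditional density and its translate by $s$ is
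\begin{multline*}
\E\iint|\mu(x)W(y|x,\Lambda_{1:n})-\mu(x-s)W(y|x-s,\Lambda_{1:n})|\,dx\,dy\\
\leq\varpi(s):=\lone{\mu-\mu(\cdot-s)}+C|s| .
\end{multline*}
By Jensen's inequality, for every $R>0$,
\[
\E^\mu\lone{\pi_n^\mu-\pi_n^\mu*\phi_R}
\leq\int|\phi(u)|\,\varpi\big(u/(R\rho^n)\big)\,du .
\]
Apply this with $R=R_{l'}$, where $l'=\max\{l,\lfloor n/((1-\eta)b)\rfloor\}$, so
that $R_{l'}\rho^n\geq\rho^{b-\eta bl}$. Apply Lemma \ref{lem:LP} to the indices
in $(l,l']$. Summing, we obtain
\[
\delta_l(\mu)\leq Ce^{-cl}+\sup_{0<s\leq\rho^{\eta bl-b}}
\int|\phi(u)|\,\varpi(us)\,du .
\]
Translation is continuous in $L^1$, so the last term tends to zero. For a density
of bounded variation, $\varpi(s)\leq C_\mu|s|$.
\end{proof}

\section{Concentration of the filter at high information rates}\label{sec:sing}

In this section $h<\chi$, and no arithmetic condition is imposed on $\rho$.

\begin{lem}\label{lem:sing}
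Almost surely, $\Pi_0$ is carried by a set of Hausdorff dimension at most
$h/\chi$. Moreover, there are sets $\mathcal A_n\subset J$, determined by
$Y_{1:n}$ and of Lebesgue measure at most $Ce^{-cn}$, such that
$\E^\mu\pi_n^\mu(\mathcal A_n)\to1$ for every $\mu$.
\end{lem}

\begin{proof}
Let $h<h''<\chi$, and choose $m$ such that $H(\Lambda_{1:m}\mid Y_{1:m})<mh''$.
Let $Q_m$ be the conditional law of $\Lambda_{1:m}$ given $Y_{1:m}$. Cut words of
length $n$ into $\lfloor n/m\rfloor$ blocks, starting from the end. Let
$\mathcal S_n(y_{1:n})$ be the set of words for which the product of the $Q_m$
over the blocks is at least $e^{-nh''}$. It has at most $|E|^me^{nh''}$ elements.
The endpoints of the corresponding paths, started anywhere in $J$, form a union
$\mathcal A_n(y_{1:n})$ of at most that many intervals of length $|J|\rho^n$.

The stationary model is a factor of an i.i.d.\ sequence. By the ergodic theorem,
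almost surely $X_0\in\mathcal A_n(Y_{-n+1:0})$ for all large $n$. So $\Pi_0$ is
carried by the lower limit of these sets, whose dimension is at most $h''/\chi$.
Letting $h''\downarrow h$ proves the first claim. The second follows, for a fixed
$h''$, from stationarity and \eqref{eq:contig}.
\end{proof}

Concentration does not by itself rule out stability, since the shrunken copies of
the initial density could still overlap inside $\mathcal A_n$. We show that
stability would make the stationary filter nearly flat at every small scale,
which its entropy forbids.

\begin{lem}\label{lem:unst}
Let $\nu$ be any initial law, and let
\[
\alpha=\sup_\mu\ \limsup_{n\to\infty}\E^\mu\tv{\pi_n^\mu-\pi_n^\nu},
\]
where $\mu$ ranges over the uniform laws on nondegenerate subintervals of $J$.
Then $\alpha\geq(1-h/\chi)/4$.
\end{lem}

\begin{proof}
Let $u_r$ be the uniform law on $[0,r]$, and fix $\delta>0$. Since
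$\Pi_n=\E(\pi_n^{X_0}\mid Y_t,\,t\leq n)$,
\[
\E\tv{\Pi_n*u_{\delta\rho^n}-\pi_n^\nu}
\leq\int\nu_\rho(dx)\,\E^x\tv{\pi_n^x*u_{\delta\rho^n}-\pi_n^\nu}.
\]
Suppose that $[x,x+\delta]\subset J$, and let $\mu$ be uniform on this interval.
Let $Q$ be the law of $(Y_{1:n},X_n+\rho^nV)$ under $\Pb^x$, with
$V\sim u_\delta$ independent. Let $Q'$ be the law of $(Y_{1:n},X_n)$ under
$\Pb^\mu$. Using the same innovations and $X_0=x+V$, we get
$\tv{Q-Q'}\leq C\delta$ from \eqref{eq:lip}. The integrand above equals
$\tv{Q-Q_Y\otimes\pi_n^\nu}$, where $Q_Y$ is the first marginal of $Q$. It is
therefore at most $\E^\mu\tv{\pi_n^\mu-\pi_n^\nu}+C\delta$. As $\nu_\rho$ does
not charge the right endpoint of $J$, Fatou's lemma gives
\[
\limsup_n\E\tv{\Pi_n*u_{\delta\rho^n}-\pi_n^\nu}\leq\alpha+o(1)
\qquad(\delta\to0).
\]

Put $\Delta(r)=\E\tv{\Pi_0*u_r-\Pi_0*u_{r/2}}$. Applying the last bound to
$\delta$ and $\delta/2$ gives $\limsup_n\Delta(\delta\rho^n)\leq2\alpha+o(1)$.
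The left-hand side is unchanged when $\delta$ is replaced by $\rho\delta$, so it
is at most $2\alpha$ for every $\delta$. Integrating over $\delta\in[\rho,1]$ and
summing over $n$, we get
\begin{equation}\label{eq:up}
\int_s^1\Delta(r)\frac{dr}r\leq(2\alpha+o(1))\log(1/s)\qquad(s\to0).
\end{equation}

Let $\mathcal H(r)$ be the expected differential entropy of $\Pi_0*u_r$. It lies
between $\log r$ and $\log(|J|+r)$. The measure $\Pi_0*u_r$ is the average of
$\Pi_0*u_{r/2}$ and one of its translates. The entropy of the average of two
densities exceeds the average of their entropies by at most $\log2$ times their
total variation distance. (This follows from the lower bound
$2\log2\,\min(a,1-a)$ on the binary entropy of $a$.) Hence
\begin{equation}\label{eq:js}
\mathcal H(r)-\mathcal H(r/2)\leq2\log2\ \Delta(r).
\end{equation}
On the other hand,
$\mathcal H(r)\leq H(\Lambda_{1:n}\mid Y_{1:n})+\log(|J|\rho^n+r)$ for every $n$.
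Taking $n=\lceil\log(1/r)/\chi\rceil$ gives
$\mathcal H(r)\leq-(1-h/\chi-o(1))\log(1/r)$. Therefore
\begin{align*}
\int_s^1\{\mathcal H(r)-\mathcal H(r/2)\}\frac{dr}r
&=\int_{1/2}^1\mathcal H(r)\frac{dr}r-\int_{s/2}^s\mathcal H(r)\frac{dr}r\\
&\geq\log2\,(1-h/\chi-o(1))\log(1/s).
\end{align*}
Comparing with \eqref{eq:up} and \eqref{eq:js} gives $1-h/\chi\leq4\alpha$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Assume Hypothesis \ref{hyp:g}.
\begin{enumerate}
\item[(i)] Suppose that $h<\chi$. Then the stationary filter is almost surely
carried by a set of Hausdorff dimension at most $h/\chi$. For every initial law
$\nu$, there is a uniform law $\mu$ on a nondegenerate subinterval of $J$ such
that
\[
\limsup_{n\to\infty}\E^\mu\tv{\pi_n^\mu-\pi_n^\nu}
\geq\frac15\Big(1-\frac h\chi\Big).
\]
\item[(ii)] Suppose that $h>\chi$ and that Hypothesis \ref{hyp:rho} holds. (The
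latter excludes a set of values of $\rho$ which has Hausdorff dimension zero and
depends only on $E$.) Then the stationary filter almost surely has a density. For
all initial laws $\mu,\nu$ with densities,
\[
\lim_{n\to\infty}\E^\mu\tv{\pi_n^\mu-\pi_n^\nu}=0 .
\]
The convergence is exponentially fast if both densities have bounded variation.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:sing} and \ref{lem:unst}. The size of the
exceptional set is given by Lemma \ref{lem:exc}.

For (ii), note that $\Pb(X_0\in\cdot\mid Y_{-n+1:0})$ is distributed as
$\pi_n^{\nu_\rho}$, and that it converges weakly to $\Pi_0$ almost surely. Lemma
\ref{lem:LP} and Fatou's lemma give $\E\lone{\Pi_0*\psi_l}\leq Ce^{-cl}$. Thus
$\Pi_0*\phi_{R_l}$ converges almost surely in $L^1$, and its limit is a density
of $\Pi_0$.

Convolution with $\phi_R$ maps functions bounded by one to
$R\lone{\phi'}$-Lipschitz functions. Hence
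$\lone{(\pi_n^\mu-\pi_n^\nu)*\phi_R}\leq CR\beta_n$. By Lemma \ref{lem:weak} and
\eqref{eq:contig},
\[
\E^\mu\lone{\pi_n^\mu-\pi_n^\nu}
\leq\delta_l(\mu)+C\delta_l(\nu)^{1/2}+CR_le^{-cn}.
\]
Take for $l$ the integer part of a small multiple of $n$, and apply Lemma
\ref{lem:smooth}.
\end{proof}

In terms of the information rate, the threshold is $H(\Lambda_1)+\log\rho$. Part
(ii) does not require $\mu\ll\nu$. It also applies when $g$ does not depend on
$x$. Thus, if $H(\Lambda_1)>\chi$ and Hypothesis \ref{hyp:rho} holds, the
unobserved signal forgets its initial density, and any instability is created by
the observations.

Some exceptional set is needed in (ii). For symmetric binary innovations and
$1/\rho$ equal to the golden ratio, $\nu_\rho$ is singular \citep{Erdos}. Since
$\E\Pi_0=\nu_\rho$, the stationary filter is then singular whatever the value of
$h$.

\section{Applications to practical models}\label{sec:appl}

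\subsection{Gaussian observations}

Let the innovations be uniform on $\{-1,1\}$, let
$J=[-(1-\rho)^{-1},(1-\rho)^{-1}]$, and let $Y_n=X_n+\sigma V_n$, where the $V_n$
are independent $\mathcal N(0,1)$ variables. Hypothesis \ref{hyp:g} holds with
$L(y)=(|y|+|J|)/\sigma^2$. Let $\mathcal Y$ be the $\sigma$-field generated by
$(Y_t)_{t\geq1}$, and $\mathcal X_n$ that generated by $(X_t)_{t\geq n}$.

\begin{cor}\label{cor:gauss}
Let $\rho\in(1/2,1)$ satisfy Hypothesis \ref{hyp:rho}. There is
$\sigma_c\in(0,\infty)$ such that Theorem \ref{thm:main}(i) applies for
$0<\sigma<\sigma_c$, and Theorem \ref{thm:main}(ii) applies for $\sigma>\sigma_c$.
Under $\Pb$, the tail $\bigcap_n\mathcal X_n$ is trivial, and the identity
\begin{equation}\label{eq:exch}
\bigcap_n(\mathcal Y\vee\mathcal X_n)=\mathcal Y\qquad\text{(up to null sets)}
\end{equation}
holds for $\sigma>\sigma_c$ and fails for $0<\sigma<\sigma_c$.
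\end{cor}

\begin{proof}
Let $I=\log2-h$. The mutual informations $I(X_{1:n};Y_{1:n})$ and
$I(\Lambda_{1:n};Y_{1:n})$ differ by $I(X_0;Y_{1:n}\mid\Lambda_{1:n})$, which is
bounded in $n$. The first is a nondecreasing concave function of $\sigma^{-2}$
\citep{GSV}, so the same is true of $I$. As $\sigma\to\infty$, we have
$I\leq\mathrm{Var}(X_0)/(2\sigma^2)\to0$. As $\sigma\to0$, the sign of
$Y_n-\rho Y_{n-1}$ equals $\Lambda_n$ with probability tending to one, so
$I\to\log2$ by Fano's inequality. Such a function is continuous, and strictly
increasing as long as it is below $\log2$. It therefore crosses $\log(2\rho)$
exactly once, and this defines $\sigma_c$.

If $d\mu=f\,d\nu$, Bayes' formula and the Markov property give the classical
identity
\begin{equation}\label{eq:bayes}
2\,\E^\mu\tv{\pi_n^\mu-\pi_n^\nu}
=\E^\nu\big|\E^\nu(f(X_0)\mid\mathcal Y\vee\mathcal X_n)
-\E^\nu(f(X_0)\mid Y_{1:n})\big| .
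\end{equation}
The law $\nu_\rho$ has a density, by Theorem \ref{thm:main}(ii) with
uninformative observations. It is then equivalent to Lebesgue measure on $J$
\citep{MS}. If \eqref{eq:exch} holds, martingale convergence shows that
\eqref{eq:bayes} tends to zero for $\nu=\nu_\rho$ and every $\mu$ with a density.
This is impossible when $\sigma<\sigma_c$.

Now let $\sigma>\sigma_c$, let $F$ be a bounded positive function of $X_{0:k}$,
and let $\mathcal T$ be the left-hand side of \eqref{eq:exch}. Given $Y_{1:k}$,
the model restarts at time $k$ from a law with a density. Apply \eqref{eq:bayes}
and Theorem \ref{thm:main}(ii) to this model, with $f$ proportional to
$\E(F\mid Y_{1:k},X_k=\cdot)$. By the Markov property and dominated convergence,
$\E(F\mid\mathcal T)=\E(F\mid\mathcal Y)$. Products of such $F$ with bounded
$\mathcal Y$-measurable variables span a dense subspace of
$L^1(\mathcal Y\vee\mathcal X_0)$, so $\mathcal T=\mathcal Y$. The same argument
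with constant observations shows that $\bigcap_n\mathcal X_n$ is trivial.
\end{proof}

\subsection{Logistic observations}

The example of \citet{CDR} has $Y_n\in\{-1,1\}$ and $g(x,y)=1/(1+e^{xy})$, so that
$L=1$. Take the innovations uniform on $\{-\ell,\ell\}$. Hypothesis
\ref{hyp:rho} does not depend on $\ell$. Both regimes occur in this example.

As $\ell\to0$, the information rate is at most $I(X_1;Y_1)$, which tends to zero.
So Theorem \ref{thm:main}(ii) applies for small $\ell$, provided that $\rho>1/2$
satisfies Hypothesis \ref{hyp:rho}.

Now let $1/2<\rho\leq0.56$. Unless $\Lambda_0=\Lambda_{-1}=-\Lambda_1$, the
stationary signal satisfies
\[
X_1/\Lambda_1\geq1-\rho+\rho^2-\rho^3/(1-\rho)>1/3 .
\]
Hence $\Pb(-\ell Y_1\neq\Lambda_1)\leq1/4+o(1)$ as $\ell\to\infty$. The binary
entropy of $1/4$ is less than $0.563$, while $\chi>0.579$. By Fano's inequality,
$h\leq H(\Lambda_1\mid Y_1)<\chi$ for large $\ell$, and Theorem
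\ref{thm:main}(i) applies.

\subsection{Particle estimates of the filtering density}

Let $\pi_n^N$ be the bootstrap particle filter. One sets $\pi_0^N=\mu$. At time
$n$, one draws $N$ independent points from the one-step prediction of
$\pi_{n-1}^N$, and weights them by $g(\cdot,Y_n)$. A kernel estimate of the
filtering density is $\pi_n^N*\phi_R$. Expectations now include the randomness of
the particles.

\begin{cor}
Assume Hypothesis \ref{hyp:g}.
\begin{enumerate}
\item[(a)] For every $\mu$, every $n$ and every $1$-Lipschitz $f$, one has
$\E^\mu|\pi_n^N(f)-\pi_n^\mu(f)|\leq C/\sqrt N$.
\item[(b)] Suppose that $h>\chi$, that Hypothesis \ref{hyp:rho} holds, and that
$\mu$ has a density of bounded variation. Then there is a choice of $R=R(N)$ such
that $\sup_n\E^\mu\tv{\pi_n^N*\phi_R-\pi_n^\mu}\leq C_\mu N^{-c}$.
\item[(c)] If $h<\chi$, then
$\liminf_n\E^\mu\tv{\pi_n^N*\phi_R-\pi_n^\mu}\geq1$ for all $\mu$, $N$ and $R$.
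\end{enumerate}
\end{cor}

\begin{proof}
(a) We use the telescopic decomposition of \citet{DG}. Its $k$-th term,
$1\leq k\leq n$, is
\[
\frac{\zeta^N(\Gamma F)}{\zeta^N(\Gamma)}-\frac{\zeta(\Gamma F)}{\zeta(\Gamma)} .
\]
Here $\zeta$ is the prediction of $\pi_{k-1}^N$, and $\zeta^N$ is the empirical
measure of the $N$ draws. The function $\Gamma(x)$ is the density of $Y_{k:n}$
given $X_k=x$, and $F(x)=\E(f(X_n)\mid X_k=x,Y_{k+1:n})$. We have
$\sup\Gamma/\inf\Gamma\leq e^{\mathcal L_k}$, and the oscillation of $F$ is at
most $\beta_{n-k}(Y_{k+1:n})$. Given the observations and $\pi_{k-1}^N$, the mean
absolute value of the term is thus at most
$N^{-1/2}e^{\mathcal L_k}\beta_{n-k}(Y_{k+1:n})$. By Lemma \ref{lem:weak} and the
Cauchy-Schwarz inequality, this has expectation at most $CN^{-1/2}e^{-c(n-k)}$.
It remains to sum over $k$.

(b) Apply (a) to $\phi_{R_l}(x-\cdot)$ on $J$, and integrate over $x$. The error
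is at most $CR_l^2/\sqrt N+\delta_l(\mu)$. Take $R_l$ of order $N^{1/8}$, and use
Lemma \ref{lem:smooth}.

(c) The estimate has integral one and is bounded by $R\sup|\phi|$. Its integral
over the sets $\mathcal A_n$ of Lemma \ref{lem:sing} therefore tends to zero,
while $\E^\mu\pi_n^\mu(\mathcal A_n)\to1$.
\end{proof}

\section{Conclusion}

For autoregressions with discrete innovations, the restriction to Lipschitz test
functions hides a transition in the filter. Three questions remain. First, our
arguments say nothing about the critical case $h=\chi$. Second, Hypothesis
\ref{hyp:rho} holds outside a set of dimension zero, but its proof exhibits no
particular $\rho$. It would be useful to establish the stable regime for explicit
values. Third, one may look for a similar threshold for nonlinear contracting
recursions, such as those for the conditional mean and variance in the mixture
Kalman filter. The convolution structure of Section \ref{sec:reg} is not
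available there.

\end{document}
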